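\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsfonts,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\e}{\varepsilon}

\title{A Short Proof of the Error Bounds for the Conic Programming Estimator in Errors-in-variables Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study sparse linear regression when the design is observed with additive noise. Belloni, Rosenbaum and Tsybakov showed that an estimator defined by a second order cone program has $\ell_q$-error of order $s^{1/q}\sqrt{(\log p)/n}\,(|\theta^*|_2+1)$, and they bounded its prediction error. Their proof expands the constraint of the program and controls seven noise terms separately. We give a shorter, self-contained proof. The residual at the true parameter is treated as one more noisy column of the design, and a single inequality for the inner product of two noisy columns replaces the seven bounds. The assumptions are unchanged, the constants are explicit, and the confidence level improves from $1-8\e$ to $1-3\e$.
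\end{abstract}

\section{Introduction}

Suppose that we observe a vector $y\in\R^n$ and an $n\times p$ matrix $Z$ given by
\begin{equation}\label{model}
y=X\theta^*+\xi,\qquad Z=X+W.
\end{equation}
The design $X$ is hidden, $\xi$ and $W$ are random errors, and the parameter $\theta^*\in\R^p$ has at most $s$ non-zero coordinates. The number of columns $p$ may far exceed $n$. We write $|\cdot|_q$ for the $\ell_q$-norm of a vector and $|M|_\infty$ for the largest absolute entry of a matrix $M$.

Rosenbaum and Tsybakov \cite{RT1,RT2} adapted the Dantzig selector \cite{CT} to this model and obtained error bounds that grow with $|\theta^*|_1$. For random designs, Loh and Wainwright \cite{LW} obtained bounds involving the smaller norm $|\theta^*|_2$, by means of a non-convex program that needs prior information on the size of $\theta^*$. Belloni, Rosenbaum and Tsybakov \cite{BRT} then found a convex program that needs no such information. Their main theorem states that, with high probability, its solution satisfies
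\begin{equation}\label{rate}
|\hat\theta-\theta^*|_q\le Cs^{1/q}\sqrt{\frac{\log p}{n}}\,(|\theta^*|_2+1),\qquad 1\le q\le\infty,
\end{equation}
together with a corresponding prediction bound. They also give a nearly matching minimax lower bound, which we do not revisit. Variants of the estimator are analysed in \cite{BRT2,BCKRT}, and a random design with dependent errors is treated in \cite{RZ}.

Most of the proof of \eqref{rate} in \cite{BRT} is spent on two tasks, both of which recur in \cite{BRT2,BCKRT}.

\begin{itemize}
\item Seven noise terms are bounded. Five bounds are imported from \cite{RT2}: those for $X^TW$, $X^T\xi$, $W^T\xi$, and the diagonal and off-diagonal parts of $W^TW$. Two more, with their own proofs, are needed to obtain $|\theta^*|_2$ in place of $|\theta^*|_1$.
\item The constraint of the program is expanded into these terms, first at $\theta^*$ and then at $\hat\theta$. In the second expansion the terms containing $\hat\theta$ are split again, so that an $\ell_2$-bound can be applied to $\theta^*$ and an $\ell_1$-bound to $\hat\theta-\theta^*$.
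\end{itemize}

The purpose of this note is to avoid both tasks. The residual $\zeta=y-Z\theta^*=\xi-W\theta^*$ has the same structure as a column $Z_j$ of $Z$: it is a fixed vector (here zero) plus independent subgaussian errors. Its noise level is of order $|\theta^*|_2+1$ by the definition of a subgaussian vector, so the $\ell_2$-norm in \eqref{rate} needs no separate argument. One inequality, Lemma~\ref{lem:inner}, controls all the inner products $Z_j^T\zeta$ and $Z_j^TZ_k$. The former make $\theta^*$ feasible. The latter give the slope of the affine function appearing in the constraint, so no expansion at $\hat\theta$ is needed.

The contribution is this reduction, and the tools that it combines are known. Loh and Wainwright \cite{LW} organise their analysis around a bound at $\theta^*$ and a condition on the corrected Gram matrix, which they check by concentration of products of centred subgaussian matrices. Entrywise bounds on that matrix are central in \cite{DZ}. The products $Z_{ij}\zeta_i$ are kept whole in the feasibility proof of \cite{BCKRT}, which concerns a different estimator and uses self-normalised moderate deviations. Lemma~\ref{lem:inner} is of Bernstein type and is proved by standard methods; see \cite{V} for background. In the deterministic part, the cone argument is that of \cite[Lemma~4]{BRT}. The idea of subtracting the constraints at $\theta^*$ and $\hat\theta$ and then absorbing the remainder in sup-norm comes from the proofs of \cite[Theorem~3]{RT2} and \cite[Theorem~1]{BRT2}.

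Sections \ref{sec:assump} and \ref{sec:sens} recall the setting. Section~\ref{sec:conic} states the theorem and compares it with the original statement. The complete proof is in Appendices A and B and uses no result from the papers cited above.

\section{Assumptions on the model}\label{sec:assump}

A real random variable $\eta$ is \emph{$\gamma$-subgaussian} if $\E e^{t\eta}\le e^{\gamma^2t^2/2}$ for every real $t$; this forces $\E\eta=0$. A random vector $w$ is $\gamma$-subgaussian if $w^Tv$ is $\gamma$-subgaussian whenever $|v|_2=1$. We fix $0<\e<1/3$, since the theorem is void for larger $\e$, and put
$$
m_2=\max_{1\le j\le p}\frac1n\sum_{i=1}^nX_{ij}^2,\qquad \sigma_j^2=\frac1n\sum_{i=1}^n\E W_{ij}^2 .
$$
We work under the hypotheses of \cite{BRT}.

{\it
\begin{itemize}
\item[(A1)] The design $X$ is non-random.
\item[(A2)] The coordinates $\xi_1,\dots,\xi_n$ of $\xi$ are independent and $\sigma$-subgaussian.
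\item[(A3)] The matrix $W$ is independent of $\xi$. Its rows $w_1,\dots,w_n$ are independent and $\sigma_*$-subgaussian, and $\E(W_{ij}W_{ik})=0$ whenever $j\ne k$.
\item[(A4)] Estimators $\hat\sigma_j^2$ are available such that $\bP[\max_j|\hat\sigma_j^2-\sigma_j^2|\ge b]\le\e$, where $b=c_b\sqrt{\log(c_b'p/\e)/n}$ and $c_b,c_b'$ are positive constants.
\end{itemize}
}

\noindent Let $D$ and $\widehat D$ be the diagonal matrices with entries $\sigma_j^2$ and $\hat\sigma_j^2$. By (A3), $\E(W^TW)=nD$.

\section{Sensitivities}\label{sec:sens}

The condition on the design is expressed through the Gram matrix $\Psi=\frac1nX^TX$. For $J\subset\{1,\dots,p\}$, let $\Delta_J$ be obtained from $\Delta\in\R^p$ by setting the coordinates outside $J$ to zero, and let
$$
C_J(u)=\{\Delta\in\R^p:\ |\Delta_{J^c}|_1\le u|\Delta_J|_1\},\qquad u>0.
$$
For an integer $1\le s\le p$, the \emph{$\ell_q$-sensitivity} $\kappa_q(s,u)$ of Gautier and Tsybakov \cite{GT} is the largest number such that
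\begin{equation}\label{sens}
\kappa_q(s,u)\,|\Delta|_q\le|\Psi\Delta|_\infty\quad\text{whenever }|J|\le s\text{ and }\Delta\in C_J(u).
\end{equation}
Its relation to the restricted eigenvalue and coherence conditions is described in \cite{GT,BRT}. We need only the definition.

\section{Estimator based on conic programming}\label{sec:conic}

Write
$$
S(\theta)=\tfrac1nZ^T(y-Z\theta)+\widehat D\theta,\qquad \widehat\Psi=\tfrac1nZ^TZ-\widehat D,
$$
so that $S$ is affine with linear part $-\widehat\Psi$. Given a set $\Theta\subset\R^p$ and positive numbers $\lambda,\mu,\tau$, the estimator of \cite{BRT} is the first component of any solution $(\hat\theta,\hat t)$ of
\begin{equation}\label{conic}
\min\big\{|\theta|_1+\lambda t:\ \theta\in\Theta,\ |\theta|_2\le t,\ |S(\theta)|_\infty\le\mu t+\tau\big\}.
\end{equation}
Set
$$
r=\sqrt{\frac{2\log(2p/\e)}{n}},\qquad K=\sqrt{m_2}+4\sigma_* .
$$
We allow any tuning such that, for some constant $A$,
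\begin{equation}\label{tuning}
\sigma_*Kr+b\le\mu\le Ar,\qquad \sigma Kr\le\tau\le Ar.
\end{equation}

\begin{theorem}\label{th:main}
Let (A1)--(A4) and \eqref{tuning} hold, and let $\theta^*\in\Theta$ have at most $s$ non-zero coordinates. Let $\lambda>0$ and $1\le q\le\infty$, with the convention $1/\infty=0$. Suppose that, for some $c>0$,
\begin{equation}\label{kappa}
\kappa_q(s,1+\lambda)\ge cs^{-1/q}
\end{equation}
and
\begin{equation}\label{sparse}
s\le c_1(\lambda^{-1}+\lambda)^{-1}\sqrt{n/\log(p/\e)},\qquad\text{where }c_1=\min\Big\{\frac12,\frac{c}{24A}\Big\}.
\end{equation}
Then, with probability at least $1-3\e$, the problem \eqref{conic} is feasible and each of its solutions satisfies
\begin{align}
|\hat\theta-\theta^*|_q&\le\frac{4A}{c}\,s^{1/q}\,r\,(|\theta^*|_2+1),\label{est}\\
\tfrac1n|X(\hat\theta-\theta^*)|_2^2&\le(2+\lambda)\frac{16A^2}{c}\,s\,r^2\,(|\theta^*|_2+1)^2.\label{pred}
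\end{align}
When $q=1$, the factor $2+\lambda$ can be omitted.
\end{theorem}

This contains Theorem~1 of \cite{BRT}, as the next two remarks explain. Neither is used in the proof.

\medskip\noindent\emph{The choice of $\mu$ and $\tau$.} In our notation, the values taken in \cite{BRT} are
$$
\mu=\sigma_*\sqrt{m_2}\,r+\bar\delta_0+\bar\delta_2+b,\qquad \tau=\sigma\sqrt{m_2}\,r+\bar\delta_0,\qquad \bar\delta_k=\max(\gamma_kr,\,r^2/t_k).
$$
The constants $\gamma_k,t_k$ depend only on $\sigma,\sigma_*$ and are left unspecified there; the $\gamma_k$ need only be large enough and the $t_k$ small enough. The lower bounds in \eqref{tuning} hold once $\gamma_0\ge4\sigma\sigma_*$ and $\gamma_2\ge4\sigma_*^2$. For the upper bounds, \eqref{sparse} forces $r\le1/2$ whatever $A$ is (see \eqref{small} below), so $\bar\delta_k\le\max(\gamma_k,1/t_k)\,r$. Also $b\le c_b(1+|\log c_b'|)^{1/2}r$, because $\log(p/\e)\ge1$. Thus $A$ depends only on $m_2$ and the constants in (A1)--(A4).

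Smaller admissible values of the $\gamma_k$ cause no difficulty. The thresholds in \cite{BRT} are calibrated so that $(\theta^*,|\theta^*|_2)$ is feasible with probability at least $1-6\e$. Appendix~B uses only this event and the event $|\widehat\Psi-\Psi|_\infty\le3Ar$, which has probability at least $1-2\e$ by Lemma~\ref{lem:event} as soon as $Ar\ge\sigma_*Kr+b$. Every such calibration therefore gives \eqref{est} and \eqref{pred} at the original level $1-8\e$.

\medskip\noindent\emph{The role of $\lambda$.} The standing range in \cite{BRT} is $\lambda\in[1/2,2]$, where $2+\lambda\le4$. For unrestricted $\lambda$, a factor of order $\lambda$ in \eqref{pred} is unavoidable. To see this, take $W=0$, $\xi=0$, $\widehat D=0$ and $\Psi=I$, so that \eqref{kappa} holds with $q=\infty$ and $c=1$. Let
$$
\theta^*=(1,0,\dots,0)^T,\quad v=(-1,1,\dots,1)^T,\quad \Theta=\{\theta^*+xv:\ 0\le x\le\tau\},\quad \lambda=2p,
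$$
and take $n$ so large that $p\tau\le1/2$ and \eqref{sparse} holds with $s=1$. Then $|S|_\infty\le\tau$ on $\Theta$, so \eqref{conic} amounts to minimising $1+(p-2)x+2p\sqrt{1-2x+px^2}$ over $[0,\tau]$. The derivative is at most $p-2-2p(1-px)<0$. Hence $\hat\theta=\theta^*+\tau v$, and the prediction error is $p\tau^2=\lambda\tau^2/2$.

\section*{Appendix A. Bounds on noisy inner products}

For $a\in\R^n$, write $\|a\|=|a|_2/\sqrt n$.

\begin{lemma}\label{lem:inner}
Let $(u_i,v_i)$, $1\le i\le n$, be independent pairs of $1$-subgaussian variables, with arbitrary dependence inside each pair. Let $U=a+\alpha u$ and $V=a'+\beta v$, where $a,a'\in\R^n$ and $\alpha,\beta>0$ are fixed, and put $B=\beta\|a\|+\alpha\|a'\|+4\alpha\beta$. Then, for $0<x\le1$,
$$
\bP\big[\tfrac1n|U^TV-\E(U^TV)|>Bx\big]\le2e^{-nx^2/2}.
$$
\end{lemma}

\begin{proof}
Let $T=(U^TV-\E(U^TV))/B$. By Markov's inequality applied to $e^{\pm xT}$, it suffices to show that
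\begin{equation}\label{mgf}
\E e^{tT}\le e^{nt^2/2},\qquad |t|\le1.
\end{equation}
This property is preserved by convex combinations, because the exponential is convex. With $\eta_i=u_iv_i/4$ and the convention $0/0=0$, the variable $T$ is the convex combination of
$$
a^Tv/\|a\|,\qquad a'^Tu/\|a'\|,\qquad \sum_{i=1}^n(\eta_i-\E\eta_i)
$$
with weights $\beta\|a\|/B$, $\alpha\|a'\|/B$ and $4\alpha\beta/B$. The first two satisfy \eqref{mgf} by independence and the definition of a subgaussian variable.

For the third, let $g$ be a standard normal variable independent of $u_i$. Then $\E e^{u_i^2/4}=\E e^{gu_i/\sqrt2}\le\E e^{g^2/4}=\sqrt2$, and the same holds for $v_i$. Since $e^{|\eta_i|}\le\frac12(e^{u_i^2/4}+e^{v_i^2/4})$, we get $\E e^{|\eta_i|}\le\sqrt2<3/2$. For $|t|\le1$, the exponential series gives $e^{t\eta_i}\le1+t\eta_i+t^2(e^{|\eta_i|}-1)$. Therefore
$$
\E e^{t\eta_i}\le1+t\,\E\eta_i+t^2/2\le e^{t\,\E\eta_i+t^2/2},
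$$
and multiplying over $i$ shows that the third variable also satisfies \eqref{mgf}.
\end{proof}

\begin{lemma}\label{lem:event}
Let (A1)--(A4) hold and let $r\le1/2$. With probability at least $1-3\e$,
$$
|S(\theta^*)|_\infty\le(\sigma_*Kr+b)|\theta^*|_2+\sigma Kr
\qquad\text{and}\qquad
|\widehat\Psi-\Psi|_\infty\le3\sigma_*Kr+b.
$$
The second inequality alone holds with probability at least $1-2\e$.
\end{lemma}

\begin{proof}
Each column $Z_j$ has the form required in Lemma~\ref{lem:inner}, with mean $X_j$, $\|X_j\|\le\sqrt{m_2}$, and noise level $\sigma_*$. So does $\zeta=y-Z\theta^*$, with mean zero and noise level $\beta=\sigma+\sigma_*|\theta^*|_2$, since $\zeta_i=\xi_i-w_i^T\theta^*$ is a sum of two independent subgaussian variables. The $i$th coordinates of all these vectors are functions of $(w_i,\xi_i)$, which gives independence across $i$. Moreover,
$$
\tfrac1n\E(Z^T\zeta)=-D\theta^*,\qquad \tfrac1n\E(Z^TZ)=\Psi+D.
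$$
Apply Lemma~\ref{lem:inner} to the $p$ pairs $(Z_j,\zeta)$ with $x=r$, and to the $p^2$ pairs $(Z_j,Z_k)$ with $x=\sqrt2\,r$. We have $B\le\beta K$ in the first case and $B\le2\sigma_*K$ in the second. As $e^{-nr^2/2}=\e/(2p)$, the inequalities
$$
|\tfrac1nZ^T\zeta+D\theta^*|_\infty\le\beta Kr,\qquad
|\tfrac1nZ^TZ-D-\Psi|_\infty\le3\sigma_*Kr
$$
fail with probabilities at most $\e$ and $\e^2/2$ respectively. By (A4), outside an event of probability at most $\e$, the diagonal matrix $\widehat D-D$ has entries bounded by $b$. Replacing $D$ by $\widehat D$ then increases the two left-hand sides by at most $b|\theta^*|_2$ and $b$.
\end{proof}

\section*{Appendix B. Proof of Theorem \ref{th:main}}

Since $\log(2p/\e)\le2\log(p/\e)$ and $\lambda^{-1}+\lambda\ge2$, condition \eqref{sparse} gives
\begin{equation}\label{small}
(\lambda^{-1}+\lambda)\,sr\le2c_1,\qquad\text{and so}\qquad r\le c_1\le1/2.
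\end{equation}
We work on the event of Lemma~\ref{lem:event} and put $R=|\theta^*|_2$. By \eqref{tuning}, the pair $(\theta^*,R)$ is feasible for \eqref{conic}, and $|\widehat\Psi-\Psi|_\infty\le3Ar$. Let $J$ be the support of $\theta^*$, and write
$$
\Delta=\hat\theta-\theta^*,\qquad d=|\Delta_J|_1,\qquad h=|\Psi\Delta|_\infty .
$$

Optimality gives $|\hat\theta|_1+\lambda\hat t\le|\theta^*|_1+\lambda R$, while $|\hat\theta|_1\ge|\theta^*|_1-d+|\Delta_{J^c}|_1$. Hence
$$
|\Delta_{J^c}|_1+\lambda(\hat t-R)\le d.
$$
In particular $\hat t\le R+d/\lambda$. Since $\hat t\ge|\hat\theta_J|_2\ge R-d$, the same inequality shows that $\Delta\in C_J(1+\lambda)$. Using \eqref{sens}, \eqref{kappa} and H\"older's inequality, we obtain
\begin{equation}\label{cone}
|\Delta|_1\le(2+\lambda)d,\qquad |\Delta|_q\le s^{1/q}h/c,\qquad d\le s^{1-1/q}|\Delta|_q\le sh/c.
\end{equation}

It remains to bound $h$. We have $\Psi\Delta=S(\theta^*)-S(\hat\theta)-(\widehat\Psi-\Psi)\Delta$. Both $(\theta^*,R)$ and $(\hat\theta,\hat t)$ are feasible and $\mu,\tau\le Ar$, so
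\begin{align*}
h&\le Ar(R+1)+Ar(\hat t+1)+3Ar|\Delta|_1\\
&\le2Ar(R+1)+3Ar(\lambda^{-1}+2+\lambda)\,d.
\end{align*}
By \eqref{cone} and \eqref{small}, the last term is at most $6Ar(\lambda^{-1}+\lambda)sh/c\le12Ac_1h/c\le h/2$. Therefore
$$
h\le4Ar(R+1).
$$
The second inequality in \eqref{cone} now gives \eqref{est}, and \eqref{pred} follows from
$$
\tfrac1n|X\Delta|_2^2=\Delta^T\Psi\Delta\le h|\Delta|_1\le(2+\lambda)sh^2/c.
$$
When $q=1$, we use $|\Delta|_1\le sh/c$ in the last step, which removes the factor $2+\lambda$. \qed

\end{document}
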